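# Multilevel micro-macro Markov chain Monte Carlo: the cost of sampling with many time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many energy evaluations are needed to sample a stiff Gibbs measure on $\mathbb R^d$ when no reaction coordinate, free energy or reconstruction distribution is supplied. The potential has a known minimiser. Near its low-energy set it is $\kappa$-Lipschitz and, up to a bounded error, convex in unknown local coordinates of bounded curvature. The measure has Poincaré constant $\tau$. Suppose that the potential is locally comparable, within a factor $\Lambda$, to a quadratic form with $k+1$ time scales of known multiplicities. We construct a multilevel micro-macro sampler that reaches total variation error $\delta$ with $(1+\tau)\Lambda^{O(1)}H^{O(k)}$ evaluations, where $H=O(d\log(\kappa\Lambda(1+\tau)/\delta))$. For fixed $k$, this is polylogarithmic in the time-scale separation. Without any assumption on the time scales, the exponent $k$ can be replaced by $L=O(\log(\log\kappa/\log d))$. Conversely, every algorithm must pay a power of $d$ for each of the first $\Omega(L)$ time scales. For $d^C\le\kappa\le e^d$, bounded $\tau$, $\Lambda$ of order $d^3$ and constant accuracy, the worst-case complexity is $d^{\Theta(\min\{k,L\})}$.

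## 1 Introduction

Equilibrium properties of a molecular system are averages with respect to the Gibbs measure
$$\mu(dx)=Z^{-1}e^{-V(x)}\,dx,\qquad x\in\mathbb R^d,$$
where the inverse temperature is absorbed in $V$. This is the invariant law of the overdamped Langevin dynamics, under which bond lengths, bond angles and torsions relax at very different rates. A sampler that follows this dynamics, such as the Metropolis-adjusted Langevin algorithm, has its step size limited by the fastest rate and its run length set by the slowest.

Vandecasteele and Samaey [1] addressed this problem with the micro-macro Markov chain Monte Carlo method (mM-MCMC). It moves a slow reaction coordinate and then reconstructs the other variables. They prove convergence, with a rate when reconstruction is exact. On molecules whose free energy and reconstruction distribution are explicit, they observe a gain comparable to the time-scale separation. They leave open how the gain depends on that separation. They also suggest a multilevel method for more than two time scales, expect it to bring no new algorithmic difficulty, and ask what gain is attainable.

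We study these questions for the cost of independent samples, when only $V$ can be evaluated. We assume a known minimiser, a Poincaré inequality, and approximate convexity in unknown smooth local coordinates (Assumption 1). There are three findings.

- **Large separations are cheap.** With $k+1$ approximately harmonic time scales of known multiplicities (Assumption 2), each scale costs a factor polynomial in $d$ and $\log\kappa$, where $\kappa$ measures the stiffness. No reaction coordinate is needed.
- **The number of levels saturates.** Under Assumption 1 alone, $O(\log\log\kappa)$ levels suffice. The reason is that a piece of size $r$ of a curved valley is flat up to an error $r^2$.
- **The costs of the levels multiply.** For every algorithm there is a smooth potential with $k$ fast blocks of size $m$ on which $n$ independent samples cost $nm^k$ queries. The stiffness of these potentials is at most $(dn)^{C^k}$.

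Several earlier methods avoid some of the inputs of mM-MCMC. Steered moves do not need the free energy and are known to be reversible [2, 3]. Mass penalisation [4] and manifold lifting [5] remove stiffness when the fast variables are explicit. Beskos et al. [6] analyse the slowdown of random walk Metropolis on ridges. Rudolf and Sprungk [7] obtain stiffness-independent acceptance rates and jump distances near a point or a linear manifold, and leave curved manifolds open.

For log-concave targets, affine rounding gives a cost polylogarithmic in the stiffness [8], and bounded perturbations can be tolerated [9]. A curved valley cannot be rounded by an affine map. The closest non-convex guarantees that we know [10, 11, 12] are polynomial in an inverse width or a condition number. Conditional log-concavity across scales is used for generative models in [13]. Recursion over scales appears for optimisation in fixed linear coordinates in [14].

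Our construction borrows annealing with repeated rounding [8], pseudo-marginal chains [15] (applied to mM-MCMC in [16]), the stretch move [17], Rosenbluth weights [18], the reduction of sampling to counting [19], and the proximal sampler [20, 21]. The lower bound uses smoothed maxima of coordinates, as in [22]. The main steps added here are two decompositions that make every level nearly log-concave, and a nested family of hard potentials.

Section 2 gives the setting and Section 3 the method. Section 4 bounds its error and cost, and Section 5 proves the lower bound. Section 6 discusses what remains open. The analysis of a single level is in Appendix A.

## 2 Time scales and coarse-grained descriptions

### 2.1 Stiff potentials in curved coordinates

Throughout, $d\ge2$, $V\ge0$ and $V(0)=0$. We assume the Poincaré inequality $\operatorname{Var}_\mu f\le\tau\int|\nabla f|^2d\mu$, so $\tau$ bounds the slowest relaxation time. Balls are closed. Given an energy $E$, a point $p$ is *admissible* if $B(p,1)$ meets $\{V\le E\}$.

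**Assumption 1.** Let $\kappa\ge d^2$. For every admissible $p$, the potential is $\kappa$-Lipschitz on $B(p,1)$. There are a convex function $W:\mathbb R^d\to\mathbb R$ and a $C^1$ map $\Psi:B(p,1)\to\mathbb R^d$ such that $\Psi(p)=p$, $D\Psi(p)=I$, $D\Psi$ is $1$-Lipschitz, and
$$|V-W\circ\Psi|\le1\quad\text{on }B(p,1).$$

Split vectors into blocks $w=(w_0,\dots,w_k)$ of sizes $d_0,\dots,d_k$, where $k\ge1$. Empty blocks are allowed and can be deleted. For $\infty\ge\sigma_0\ge\dots\ge\sigma_k>0$, put $\|w\|_\sigma^2=\sum_j|w_j|^2/\sigma_j^2$.

**Assumption 2.** Let $\Lambda\ge1$. For every admissible $p$, the function $W$ can be chosen so that
$$\Lambda^{-1}Q-1\le W\le\Lambda(Q+1),\qquad Q(u)=\|O(u-u^*)\|_\sigma^2,$$
for an orthogonal matrix $O$, a point $u^*$ and widths $\sigma$, all of which may depend on $p$.

The algorithm knows $d,\kappa,\tau$ and, under Assumption 2, $\Lambda$ and the block sizes. It does not know $\Psi,W,O,u^*$ or $\sigma$.

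Since the widths decrease, a block upper triangular matrix $U$ with $\|U\|,\|U^{-1}\|\le a$ satisfies
$$(ad)^{-1}\|w\|_\sigma\le\|Uw\|_\sigma\le ad\,\|w\|_\sigma. \tag{1}$$
Every invertible matrix is an upper triangular matrix times an orthogonal one. Hence any well-conditioned matrix may replace $O$, at the price of a larger $\Lambda$.

**Remark 1.** Consider a force field $V=V_0+\sum_{j=1}^k\varepsilon_j^{-1}|c_j|^2$ with $V_0$ bounded and Lipschitz. Suppose that $c=(c_1,\dots,c_k)$ has bounded first and second derivatives and uniformly independent gradients near $\{c=0\}$. Suppose also that $|c|$ is bounded below outside each uniform neighbourhood of that set. Completing $c$ by linear coordinates gives $\Psi$. After a fixed change of length unit, both assumptions hold when $E\max_j\varepsilon_j$ is small. Here $\sigma_0=\infty$, $\sigma_j^2=\varepsilon_j$, $\kappa=O(1/\min_j\varepsilon_j)$, and $\Lambda$ is independent of the $\varepsilon_j$. Harmonic bond and angle terms, as in the butane model of [1], correspond to $k=2$.

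### 2.2 Free energy and reconstruction distribution

Let $v$ be a standard Gaussian vector, with density $\varphi$. Our macroscopic variable is the blurred configuration $y=x+sv$. Define
$$\Phi_r(p)=\mathbb E\,e^{-V(p+rv)},\qquad \nu(dx\,|\,y)\propto e^{-V(x)-|x-y|^2/2s^2}dx .$$
Then $y$ has law $\mu_0(dy)=Z^{-1}\Phi_s(y)dy$. Its free energy is $-\log\Phi_s$, and $\nu$ is the exact reconstruction distribution.

The letters $c,C$ denote positive absolute constants. For an accuracy $\delta\le1/2$, set
$$L=\Big\lceil\log_{3/2}\frac{\log\kappa}{\log d}\Big\rceil,\qquad H=C_*d\log\frac{\kappa\Lambda(1+\tau)}{\delta},\qquad \eta=e^{-H}.$$
When only Assumption 1 is used, take $\Lambda=1$ and $J=L$. When Assumption 2 is used, take $J=k$. Put
$$M=20(J+2)H,\qquad s=(\Lambda M)^{-C_s}.$$
The absolute constant $C_s\ge10$ is large, and $C_*$ is chosen last. Then $M\le H^3$, and for each fixed $C$ that occurs below,
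$$\big(\kappa\Lambda(1+\tau)M/\delta\big)^{Cd}M^{CJ}\le\eta^{-1/20}. \tag{2}$$
Also, $\mathbb P(|v|>M)\le e^{-3M}$ in every dimension up to $d$.

### 2.3 Standard facts

- **(F1)** Marginals of log-concave functions are log-concave [23].
- **(F2)** A log-concave law has Poincaré constant at most $C\operatorname{tr}\operatorname{Cov}$ and satisfies $\mathbb E|X|^4\le C(\mathbb E|X|^2)^2$ [24, 25]. Both bounds persist, with a larger $C$, if the density is multiplied by a factor between two absolute constants.
- **(F3)** Under a Poincaré inequality with constant $\tau$, a $1$-Lipschitz function deviates from its mean by $t\sqrt\tau$ with probability at most $Ce^{-ct}$ [26].
- **(F4)** The step $x\mapsto y=x+sv\mapsto x'\sim\nu(\cdot|y)$ preserves $\mu$ and contracts the $\chi^2$-divergence from $\mu$ by a factor $(1+s^2/\tau)^{-2}$ [21].

## 3 The multilevel micro-macro method

### 3.1 Integrating over one level

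Let $1=f_0\ge f_1\ge\dots\ge f_K\ge0$ be functions on $\mathbb R^n$, with $n\le d$, and put $B=B(0,M)$. We want to estimate $\int f_K\varphi$. For $i\ge1$ and $v\in B$, a subroutine returns a random *weight* approximating $f_i(v)$. Outside $B$ that weight is set to $0$. For $i=0$ the weight is $1$ everywhere.

Fix $N=M^C$ and a large constant $C_1$. Stage $i=0,\dots,K-1$ has three steps.

1. Generate $N$ independent pairs $(v,w)$. For $i=0$, take $v$ Gaussian and $w=1$. For $i\ge1$, run the chain below for a sufficiently large fixed power of $M$ steps.
2. For each pair, draw a weight $w'$ for $f_{i+1}(v)$, and keep $v$ with probability $\min\{1,w'/(C_1w)\}$. If $N'$ points are kept, put $\rho_i=C_1N'/N$.
3. Let $\bar v$ be the mean of the kept points and $S=\sum(v-\bar v)(v-\bar v)^T$. Pass the ellipsoid $\mathcal E_{i+1}=\bar v+S^{1/2}B(0,1)/N'$ to the next stage.

In affine coordinates that make $\mathcal E_i$ the unit ball, let $\alpha$ have density $\prod_l\sqrt n\cos^2(\pi\sqrt n\,a_l/2)$ on $[-n^{-1/2},n^{-1/2}]^n$. The chain starts from $v\sim\alpha$ and a weight $w$ for $f_i(v)$. At each step it stays put with probability $1/2$. Otherwise it draws $a\sim\alpha$ and a fair sign, and proposes
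$$v'=a+(1-1/H)^{\pm1}(v-a)$$
with a fresh weight $w'$ for $f_i(v')$. The proposal is accepted with probability
$$\min\Big\{1,\ (1-1/H)^{\pm n}\frac{w'\varphi(v')}{w\varphi(v)}\Big\}. \tag{3}$$

With $P_i=\rho_0\cdots\rho_{i-1}$, the output is $\min\{P_K,4\min_iP_i\}$. If any operation is undefined, the output is $0$.

### 3.2 Computing the free energy by recursion

To estimate $\Phi_r(p)$ for $0<r\le s$, we write a Gaussian of mean $p$ and covariance $r^2I$ as $x(v_0,\dots,v_J)$, with independent standard Gaussian vectors $v_j$. We use one of two decompositions.

**(a) By length, with $J=L$.** Put $s_0=r$, $s_{j+1}=s_j^{3/2}$ for $j<L$, and $s_{L+1}=0$. Let
$$x=p+\sum_{j=0}^L(s_j^2-s_{j+1}^2)^{1/2}v_j .$$

**(b) By direction, with $J=k$.** Draw a uniformly random orthogonal matrix $O'$ and let $x=p+rO'(v_0,\dots,v_k)$, where $v_j\in\mathbb R^{d_j}$.

For $0\le\beta\le1$, define
$$F_j^\beta(v_{<j})=\mathbb E\big[e^{-\beta V(x)}\,\big|\,v_{<j}\big].$$
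Thus $F_0^1=\Phi_r(p)$, while $F_{J+1}^\beta$ is computed with one evaluation of $V$.

Level $j$ estimates $F_j^\beta(v_{<j})$ by the method of Section 3.1, with
$$f_i=F_{j+1}^{\beta_i}(v_{<j},\cdot),\qquad \beta_0=0,\qquad\beta_i=\beta\Big(1+\frac1{2M}\Big)^{i-K}\ (i\ge1),\qquad K=\lceil8MH\rceil .$$
Its weights are the outputs of level $j+1$.

Put $\epsilon=M^{-9}$. Average $C\epsilon^{-2}$ runs of level $0$, using the same $O'$ in case (b). Take the median of $CH$ independent such averages, each with a fresh $O'$, and add $\eta^{10}$. This defines $\widehat\Phi_r(p)>0$. For $r=0$, use the exact value $e^{-V(p)}$.

### 3.3 Reconstructing a microscopic sample

Set $r_0=s$ and $r_{i+1}^2=(1-M^{-6})r_i^2$, until $r_{I-1}\le1/(4\kappa M)$. Then set $r_I=0$. The number of radii satisfies $I\le M^8$.

Start from $p_0=y$. At step $i=1,\dots,I$, draw $M^{20}$ candidates from $\mathcal N(p_{i-1},(r_{i-1}^2-r_i^2)\mathrm{Id})$ and compute $\widehat\Phi_{r_i}$ at each. Let $a_i$ be the average of these estimates. Select $p_i$ among the candidates with probability proportional to its estimate, denoted by $b_i$. The microscopic proposal is $p_I$, with weight
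$$w=e^{-V(p_I)}\prod_{i=1}^I\frac{a_i}{b_i}. \tag{4}$$

### 3.4 The complete algorithm

**Algorithm 1.** Draw $x$ uniformly from $B(0,1/\kappa)$. Repeat the following $\lceil C(1+\tau/s^2)H\rceil$ times, and return $x$.

1. **Restriction.** Draw $y=x+sv$ and compute $\widehat\Phi_s(y)$.
2. **Proposal.** Generate $p_I$ and $w$ as in Section 3.3.
3. **Microscopic acceptance.** With probability $\min\{1,w/(4\widehat\Phi_s(y))\}$, set $x=p_I$. Otherwise return to step 2. After $\lceil10H\rceil$ rejections, leave $x$ unchanged.

## 4 Convergence and cost

**Theorem 1.** *Let Assumption 1 hold with $E\ge H+1$.*

*(i) With decomposition (a), the output of Algorithm 1 is within total variation distance $\delta$ of $\mu$. It uses at most $(1+\tau)H^{CL}$ evaluations of $V$.*

*(ii) If Assumption 2 also holds, decomposition (b) reaches the same accuracy with at most $(1+\tau)\Lambda^CH^{Ck}$ evaluations.*

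The same bounds hold for operations on real numbers. For a fixed force field as in Remark 1, with $\varepsilon=\min_j\varepsilon_j$, the cost is $1+\tau$ times a power of $\log((1+\tau)/(\varepsilon\delta))$. By comparison, a Langevin scheme with step $\varepsilon$ needs $\tau/\varepsilon$ steps to cover a time $\tau$.

In the proof we may take $E=H+1$. Then $V\le H+1+2\kappa\le e^H$ on $B(p,1)$ for every admissible $p$.

### 4.1 Accuracy of one level

Call a random variable $X\ge0$ a *$\zeta$-estimate* of $z\ge0$ if the following holds:

- when $z\ge\zeta$, we have $\mathbb EX=z$ and $z/4\le X\le4z$;
- when $z<\zeta$, we have $X\le8\zeta$.

The next lemma, proved in Appendix A, shows that one level preserves this property. Only the threshold changes, so relative errors do not accumulate over the levels.

**Lemma 1.** *In Section 3.1, let $K\le M^3$, $\zeta\le1$ and $\theta=\zeta\eta^{10}\ge2e^{-M}$. Put $z_i=\int f_i\varphi$, and assume $z_{i+1}\ge z_i/2$ whenever $z_i\ge\zeta$. Assume that there are log-concave functions $1=G_0\ge\dots\ge G_K>0$ with*
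$$f_i\le e^5G_i+e^{-M},\qquad G_i\le e^5f_i+e^{-M}\qquad\text{on }B. \tag{5}$$
*If the weights on $B$ are independent $\theta$-estimates of $f_i(v)$, then the output is within total variation distance $\eta$ of a $\zeta$-estimate of $z_K$. At most $M^C$ weights are drawn.*

### 4.2 Every level is nearly log-concave

**Lemma 2.** *Let $p$ be admissible and $0<r\le s$. The following holds for decomposition (a). Under Assumption 2, it holds for decomposition (b) with probability at least $9/10$ over $O'$.*

*For every $j\le J$ and all $v_0,\dots,v_{j-1}$ of norm at most $M$, there are log-concave functions $G^\beta$, with values in $(0,1]$ and non-increasing in $\beta$, such that $F_{j+1}^\beta(v_{<j},\cdot)$ and $G^\beta$ satisfy (5).*

**Proof for (a).** Put $t_i=(s_i^2-s_{i+1}^2)^{1/2}$ and $a=p+\sum_{i<j}t_iv_i$, so that $|a-p|\le2Mr$.

If $j=L$, the definition of $L$ gives $\kappa Ms_L\le1$. The constant $G^\beta=e^{-\beta V(a)}$ then works.

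Let $j<L$, and put $R=2Ms_j$ and $T=a+D\Psi(a)^{-1}(\Psi-\Psi(a))$. On $B(a,2R)$,
$$\|DT-I\|\le4R,\qquad|Tx-x|\le4R^2\le s_{j+1}/M .$$
Thus $T$ is injective there, with Jacobian in $[1/2,2]$. By the contraction principle, its image contains $B(a,R)$.

Compose $W$ with the affine map that sends $Tx$ to $\Psi(x)$, add $1$, and take the positive part. This gives a convex $\bar W\ge0$ with $V\le\bar W\circ T\le V+2$ on $B(a,2R)$. With $v'$ standard Gaussian, define
$$G^\beta(v)=\mathbb E\exp\big(-\beta\bar W(a+t_jv+s_{j+1}v')\big).$$
This function is log-concave by (F1).

Fix $|v|\le M$ and put $b=a+t_jv$. Then $B(b,Ms_{j+1})\subset B(a,R)$. If $x$ or $Tx$ lies in $B(b,Ms_{j+1})$, their squared distances to $b$ differ by at most $3s_{j+1}^2$. The densities of $\mathcal N(b,s_{j+1}^2I)$ at these two points therefore differ by a factor at most $e^2$.

In the integral defining either $F_{j+1}^\beta$ or $G^\beta$, discard the complement of this ball, which has Gaussian mass at most $e^{-3M}$. Changing variables by $T$ now gives both inequalities in (5), with factor $2e^4\le e^5$. ∎

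**Proof for (b).** We work in the frame $O'$. Then $x=p+rv$, and the matrix $O$ of Assumption 2 is uniformly distributed.

*The random frame is transversal.* A trailing $n\times n$ corner of $O$ has the law of $\Gamma'(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is a $d\times n$ Gaussian matrix and $\Gamma'$ consists of its last $n$ rows. The distance from each column of $\Gamma'$ to the span of the others is the modulus of a standard Gaussian. Hence $\mathbb P(s_{\min}(\Gamma')\le t)\le n^{3/2}t$. Apply Markov's inequality to $\|\Gamma\|_F^2$ and take a union bound. With probability at least $9/10$, all corners $O_{\ge j,\ge j}$ have inverses of norm at most $d^C$.

On this event, block elimination gives $O=UA$. Here $U$ is block upper triangular, and $A$ is block lower triangular with identity diagonal blocks. The $j$th block row of $A$ is the first block row of $O_{\ge j,\ge j}^{-1}O_{\ge j,\cdot}$. The nonzero part of the $j$th block column of $A^{-1}$ is the first block column of $O_{\ge j,\ge j}^{-1}$ times the Schur complement
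$$O_{jj}-O_{j,>j}O_{>j,>j}^{-1}O_{>j,j}.$$
So $A$, $U$ and their inverses have norm at most $d^C$.

Put $\bar W(w)=W(u^*+A^{-1}w)+1$. By (1), there is $\Lambda_1=d^C\Lambda$ such that $\|A^{\pm1}\|\le\Lambda_1$ and
$$\Lambda_1^{-1}\|w\|_\sigma^2\le\bar W(w)\le\Lambda_1(\|w\|_\sigma^2+1). \tag{6}$$

*Straightening the valley.* Let $\rho=M^2r$. Extend $\Psi-\mathrm{id}$ from $B(p,\rho)$ to $\mathbb R^d$ by composing with the projection onto that ball. In the coordinates $w=A(x-u^*)$, the chart becomes $u=w+e(w)$, with
$$|e|\le\Lambda_1\rho^2,\qquad\operatorname{Lip}(e)\le\vartheta:=\Lambda_1^2\rho .$$
For $x\in B(p,\rho)$ we have $V(x)\le\bar W(u)\le V(x)+2$.

By the contraction principle, there is a unique point $m_j(w_{<j})$ with first blocks $w_{<j}$ at which $u_{\ge j}=0$. The map $m_j$ is $2$-Lipschitz. Let $h_j(w_{<j})$ be its $j$th block, so $|h_j|\le\Lambda_1\rho^2$, and define
$$\hat w_j=w_j-h_j(w_{<j}).$$
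Uniqueness gives $m_j(w_{<j})=m_{j+1}(w_{<j},h_j(w_{<j}))$, where $m_{k+1}$ is the identity. Telescoping yields $|w-m_j|\le2\sum_{i\ge j}|\hat w_i|$.

Moreover, $u_j-\hat w_j=e_j(w)-e_j(m_j)$. Since the widths decrease, it follows that
$$\|u-\hat w\|_\sigma\le2d\vartheta\,\|\hat w\|_\sigma. \tag{7}$$

By convexity and (6), $\bar W$ is $5\Lambda_1R$-Lipschitz for $\|\cdot\|_\sigma$ on $\{\|\cdot\|_\sigma\le R\}$, for each $R\ge1$. Let $x\in B(p,\rho)$ and $\beta>0$, and suppose that $\min\{\beta V(x),\beta\bar W(\hat w)\}\le2M$. By (6) and (7), both $u$ and $\hat w$ have seminorm at most $R=4(\Lambda_1M/\beta)^{1/2}$. Therefore
$$\beta|\bar W(u)-\bar W(\hat w)|\le160\Lambda_1^2Md\vartheta\le1$$
for $C_s$ large. Consequently, on $B(p,\rho)$,
$$e^{-\beta V(x)}\le e^3e^{-\beta\bar W(\hat w)}+e^{-2M},\qquad e^{-\beta\bar W(\hat w)}\le e^3e^{-\beta V(x)}+e^{-2M}. \tag{8}$$

*The comparison function.* Define $\hat v$ by $A(p+r\hat v-u^*)=\hat w$. Then $\hat v_j-v_j$ depends only on $v_{<j}$, and $|\hat v-v|\le d\Lambda_1^2\rho^2/r\le1/M$. Put
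$$G^\beta(v_j)=\int\exp\Big(-\beta\bar W\big(A(p+r(\hat v_{\le j},v')-u^*)\big)\Big)\varphi(v')\,dv' .$$
For fixed $v_{<j}$, the vector $\hat v_j$ is a translate of $v_j$. So $G^\beta$ is log-concave by (F1).

The substitution $v'=\hat v_{>j}$ is a triangular shear and preserves Lebesgue measure. If $v_{>j}$ or $\hat v_{>j}$ has norm at most $M$, their Gaussian densities differ by a factor at most $e^2$, and $x\in B(p,\rho)$. Discarding Gaussian tails and using (8) proves (5). ∎

### 4.3 Accuracy of the free energy and the reconstruction

**Lemma 3.** *For admissible $p$ and $0<r\le s$, with probability at least $1-\eta$,*
$$|\widehat\Phi_r(p)-\Phi_r(p)|\le\epsilon\,\Phi_r(p)+9\eta^{10}.$$
*The computation uses at most $M^{C(J+1)}$ evaluations.*

**Proof.** Assume that the conclusion of Lemma 2 holds. We apply Lemma 1 at level $j$ with $\zeta_j=\eta^{10(j+1)}$.

To check the ratio condition, note that $\beta_1\le e^{-2H}$, and that $V(x)\le e^H$ when all the $v_i$ have norm at most $M$. Thus $z_1\ge1/2$. For $i\ge1$ and $z_i\ge e^{-M}$, Jensen's inequality gives
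$$z_{i+1}\ge z_i^{1+1/(2M)}\ge z_i/2 .$$

Exact values are $\zeta_{J+1}$-estimates. If level $j+1$ is within total variation distance $\Delta$ of a $\zeta_{j+1}$-estimate, coupling its calls shows that level $j$ is within $\eta+M^C\Delta$ of a $\zeta_j$-estimate. By (2), level $0$ is within $\eta^{1/2}$ of an $\eta^{10}$-estimate.

By Chebyshev's inequality, each average in Section 3.2 has error at most $\epsilon\Phi_r(p)+8\eta^{10}$ with probability at least $3/4$. This includes the possibility of a bad $O'$. The median of the averages fails with probability at most $\eta$. ∎

**Lemma 4.** *If $\Phi_s(y)\ge\eta$, the reconstruction in Algorithm 1 is within total variation distance $\eta^{1/3}$ of $\nu(\cdot|y)$.*

**Proof.** The ball $B(y,Ms)$ meets $\{V\le H+1\}$, since otherwise $\Phi_s(y)<\eta$. So all points of $B(y,1/2)$ are admissible.

Let $\mathbb P$ be the law of all the variables in one proposal, and put $\mathbb P^*=w\mathbb P/\Phi_s(y)$. The factors $a_i/b_i$ in (4) cancel the selection probabilities. Hence $\mathbb P^*$ is a probability law with the following description:

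- the selected indices are uniform;
- the selected path is the Gaussian walk reweighted by $e^{-V(p_I)}/\Phi_s(y)$;
- given this path, the other candidates and all the estimates have their original conditional laws.

In particular, $p_I\sim\nu(\cdot|y)$ under $\mathbb P^*$.

Write $\phi_i=\Phi_{r_i}(p_i)$. Under $\mathbb P^*$, each event $\{\phi_i<\eta^3\}$ has probability at most $\eta^2$. Each candidate increment exceeds $M(r_{i-1}^2-r_i^2)^{1/2}$ with probability at most $e^{-3M}/\eta$. Outside these events, all candidates lie in $B(y,1/2)$, and every candidate $p'$ at step $i$ satisfies
$$\Phi_{r_i}(p')\le2\phi_{i-1}+e^{-3M}\le3\phi_{i-1}.$$
For $i<I$, this holds because the ratio of the two Gaussian kernels is at most $2$ on $B(p_{i-1},2Mr_{i-1})$. For $i=I$, it follows from the Lipschitz bound.

Given the path, each unselected value $\Phi_{r_i}(p')$ has mean $\phi_{i-1}$. Discarding large increments changes this mean by at most $e^{-3M}$. Hoeffding's inequality, Lemma 3 and (2) now give an event $\mathcal G$, with $\mathbb P^*(\mathcal G)\ge1-\eta^{1/2}$, on which
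$$|a_i/\phi_{i-1}-1|\le4\epsilon,\qquad|b_i/\phi_i-1|\le2\epsilon\qquad\text{for all }i.$$
Since $I\epsilon\le1/M$, the product (4) telescopes to give $w\le2\Phi_s(y)$ on $\mathcal G$.

Condition on an accurate value of $\widehat\Phi_s(y)$, and put $\lambda=\Phi_s(y)/(4\widehat\Phi_s(y))\ge1/5$. The sub-probability law of an accepted proposal is at most $\lambda\mathbb P^*$, with equality on $\mathcal G$. So each trial succeeds with probability at least $1/6$, and its law given success is within $\eta^{1/2}$ of $\mathbb P^*$. All trials fail with probability at most $\eta$. ∎

**Proof of Theorem 1.** Since $V\le1$ on $B(0,1/\kappa)$, we have $Z\ge e^{-1}|B(0,1/\kappa)|$. The Poincaré inequality puts half the mass of $\mu$ in a ball of radius $\sqrt{2d\tau}$. As $e^{-V}\le1$, the constant $Z$ is at most twice the volume of that ball. By (2), the initial density relative to $\mu$ is at most $\eta^{-1/20}$.

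Consider the chain with exact reconstruction. By (F4), its final law is within $\delta/2$ of $\mu$. At every step, its macroscopic state has law at most $\eta^{-1/20}\mu_0$.

The measure $\mu_0$ has Poincaré constant at most $\tau+s^2$. By (F3), applied to each coordinate, all but $\eta$ of its mass lies in a ball of radius $R=CH\sqrt{d(1+\tau)}$. Therefore
$$\mu_0(\Phi_s<\eta)\le\eta+\eta\,|B(0,R)|/Z\le\eta^{1/2}.$$

By Lemma 4, Algorithm 1 can be coupled to the exact chain with failure probability at most $2\eta^{1/3}$ per step. By (2), the total failure probability is at most $\delta/2$. Each step costs $M^{C(J+1)}$ evaluations. Multiplying by the number of steps and using $M\le H^3$ gives both bounds. ∎

## 5 A lower bound for all samplers

In this section, a query at $x$ may return the germ of $V$ at $x$, which includes all its derivatives.

**Theorem 2.** *Let $k,n\ge1$, $m\ge2$ and $d\ge mk+1$. There is a family of $C^\infty$ potentials satisfying Assumptions 1 and 2 with*
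$$d_1=\dots=d_k=m,\qquad E=d^3,\qquad\tau\le1,\qquad\Lambda=64d^3,\qquad\kappa\le(dn)^{C^k},$$
*that has the following property. Suppose that, for every member of the family, a randomised algorithm returns $n$ points whose joint law is within total variation distance $1/2$ of $\mu^{\otimes n}$. Then it makes at least $nm^k$ queries on some run.*

The widths and the coordinate blocks of this family are known to the algorithm. Only the small displacements of the valleys are hidden. A coordinate of one level becomes visible only after all the finer levels have been located. Finding the $m$ coordinates of that level requires $m$ well-separated points, and the finer levels must be located again at each of them.

### 5.1 The potentials

Put $T=n(m^k+1)$ and $\varrho=(CdT)^{-10}$. Let $\sigma_0=\varrho$ and, for $1\le j\le k$,
$$\ell_j=\varrho^{2\cdot5^{j-1}},\qquad\gamma_j=\ell_j^4,\qquad\sigma_j=\ell_j^6 .$$
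Write $j(i)$ for the block containing coordinate $i$.

In the space of $x_{<j}$, take $d$ cubic grids of side $\ell_j$, shifted by the multiples of $(\ell_j/d)(1,\dots,1)$. Their half-open cubes are the *cells* of level $j$. The *core* of a cell consists of its points at distance at least $\ell_j/(2d)$ from every face.

Each coordinate of a point excludes it from the cores of at most one grid, and $x_{<j}$ has fewer than $d$ coordinates. So we can choose a cell $D_j(x)$ whose core contains $x_{<j}$.

For each cell $D$, take a smooth product cutoff $\psi_D$ with values in $[0,1]$, equal to $1$ on the core and supported in the interior of $D$. Its partial derivatives of order $a\le2$ can be bounded by $(Cd/\ell_j)^a$. For a coordinate $i$ in block $j\ge1$, define
$$f_i(x_{<j})=\ell_j^3\sum_D\omega_{i,D}\,\psi_D(x_{<j}).$$
The $\omega_{i,D}$ are independent and uniform on $[-1,1]$, except that $\omega_{i,D}=0$ if $0\in D$. Put $f_i=0$ in block $0$.

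Let $\chi$ be a smooth radial cutoff that equals $1$ on $B(0,4)$ and vanishes outside $B(0,5)$. Set
$$u=\Psi(x)=x-\chi(x)f(x).$$
The $C^2$ norm of $\Psi-\mathrm{id}$ is at most $Cd^5\ell_1\le\varrho$. Thus $\Psi$ is a diffeomorphism with Jacobian in $[1/2,2]$. On $B(0,4)$ it is a triangular shear and preserves volume.

Let $S(b)=\mathbb E\max_l(b_l+\xi_l)$, where the $\xi_l$ are independent with a common smooth even density supported in $[-1,1]$. This function is smooth, convex and non-decreasing, and $\max b\le S(b)\le\max b+1$. An entry more than $2$ below the maximum can be deleted without changing $S$ nearby. Define
$$V(x)=S\Big(0,\ \frac8{\sigma_k}\big(\sqrt{1+|x|^2}-3\big),\ \Big(\pm\frac{u_i(x)}{\sigma_{j(i)}}-3\Big)_{i\le d}\Big)^2 .$$
We call the second entry the *barrier*. Clearly $V\ge0$ and $V(0)=0$.

*The assumptions hold.* Let $W_0(u)$ be the same expression without the barrier. Then $V\ge W_0\circ\Psi$, with equality on $B(0,5/2)$, and
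$$\frac{\|u\|_\sigma^2}{16d}-1\le W_0(u)\le2(\|u\|_\sigma^2+1).$$
Put $E_1=d^3+4\log n$. The inequality $W_0(\Psi(x))\le E_1$ implies $|x|\le1/2$. Hence unit balls about admissible points lie in $B(0,5/2)$.

Normalising $\Psi$ affinely at each admissible point and using (1) gives both assumptions, with $\Lambda=64d^3$ and $\kappa=Cd/\sigma_k^2\le(dn)^{C^k}$.

The barrier is convex as a function of $u$. Indeed, $\sqrt{1+|x|^2}$ is convex everywhere and uniformly convex on $B(0,6)$, and $\Psi-\mathrm{id}$ is small in $C^2$ and supported in $B(0,5)$. So $V\circ\Psi^{-1}$ is convex.

A convex function $W$ with $W(0)=0$ satisfies $\int e^{-W/2}\le2^d\int e^{-W}$. It follows that
$$\mu(V>t)\le4\cdot2^de^{-t/2}. \tag{9}$$
Since $|u|\le\sqrt d\,\varrho(\sqrt V+3)$, we get $\mathbb E_\mu|u|^2\le Cd^2\varrho^2$. Then (F2) and the Lipschitz bound on $\Psi^{-1}$ give $\tau\le1$.

*Independent samples are spread out.* The function $W_0$ is even and convex in its first coordinate, and is constant in that coordinate on $[-\sigma_0,\sigma_0]$. Under the restriction of $\mu$ to $\{V\le E_1\}$, the first coordinate therefore has density at most $1/(2\sigma_0)$.

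Call $n$ points *typical* if they all have $V\le E_1$ and their first coordinates are more than $5T\ell_1$ away from each other and from $0$. By (9) and the density bound, independent samples are typical with probability at least $9/10$.

### 5.2 Proof of Theorem 2

Suppose that the algorithm always makes fewer than $nm^k$ queries. Treat its outputs as $n$ final queries, so there are at most $T$ in all.

Put $b_i=|u_i|/\sigma_{j(i)}-3$. Let $b^{(i)}$ be the maximum of all the entries of $S$ other than the two involving $u_i$. Coordinate $i$ is *active* at $x$ if $b_i(x)\ge b^{(i)}(x)-2$. If it is inactive, its two entries can be deleted without changing the germ of $V$. The barrier makes every coordinate inactive when $|x|\ge4$.

For $j=j(i)\ge1$, call $i$ *fresh* at a query $x$ if it was not active at any earlier query $x'$ with $x'_{<j}\in D_j(x)$.

**Step 1: fresh coordinates cannot be predicted.** We claim that the following holds with probability at least $9/10$. At every query $x\in B(0,4)$, every fresh coordinate $i$, with $j=j(i)$ and $0\notin D_j(x)$, satisfies
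$$|u_i(x)|>\gamma_j,\qquad|b_i(x)-b^{(i)}(x)|>\gamma_j/\sigma_j. \tag{10}$$

Fix the algorithm's random seed, a coordinate $i$, a cell $D\not\ni0$ of its level, and a time $t$. Consider a modified run in which the entries involving $u_i$ are deleted whenever the query has $x_{<j}\in D$. This run is independent of $\omega_{i,D}$.

Suppose that the true $t$th query violates (10) with $i$ fresh and $D_j(x)=D$. Then the two runs have the same first $t$ queries. Given the other amplitudes, the $t$th query of the modified run is fixed, and so is $b^{(i)}$ at that point. The value of $u_i$ there is uniform on an interval of length $2\ell_j^3$. The values that violate (10) have total length at most $6\gamma_j$. So the conditional probability of a violation is at most $3\ell_j$.

A violation also requires the modified run to visit $D$. The two runs agree until their first visit, so this happens exactly when the true run visits $D$. The true run visits at most $dT$ cells of each level. Summing over $D$, $i$ and $t$ bounds the failure probability by $3d^2T^2\ell_1\le1/10$.

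With probability at least $3/10$, therefore, (10) holds throughout and the outputs are typical. Fix such a run.

**Step 2: each output is the root of a tree of queries.** Call a query *$j$-deep* if it lies in $B(0,4)$ and $|u_i|\le\gamma_j$ for every $i$ in block $j$. Each output is $1$-deep, because $\sigma_1(\sqrt{E_1}+3)\le\gamma_1$.

Let $x$ be $j$-deep, and let $i$ belong to block $j$. By (10), $i$ is not fresh at $x$. So it was active at an earlier query in $D_j(x)$. If it is not fresh at that query either, repeat the argument. After at most $T$ moves we reach a query $x^{(i)}$ at which $i$ is both active and fresh, and
$$|x^{(i)}_{<j}-x_{<j}|_\infty\le T\ell_j. \tag{11}$$
We call $x^{(i)}$ a child of $x$.

If $j<k$, this child is $(j+1)$-deep. Indeed, since $i$ is active there, every $i'$ in block $j+1$ satisfies
$$|u_{i'}|\le\sigma_{j+1}(5/\sigma_j+2)\le\gamma_{j+1}.$$

We thus obtain an $m$-ary tree of depth $k$ below each output. Throughout this construction, the first coordinate stays within $2T\ell_1$ of that of the root. Hence the cells used never contain $0$, and different trees are disjoint. No node other than a root is an output.

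**Step 3: the leaves are distinct.** Since $\gamma_j/\sigma_j>2$, activity and (10) give
$$|u_i(x^{(i)})|>|u_{i'}(x^{(i)})|+\gamma_j$$
for every other $i'$ in block $j$. The same inequality holds with $i$ and $i'$ exchanged.

On $B(0,4)$, the function $|u_i|-|u_{i'}|$ depends only on $x_{\le j}$ and is $4$-Lipschitz in the maximum norm. Distinct children therefore satisfy
$$|x^{(i)}_{\le j}-x^{(i')}_{\le j}|_\infty>\gamma_j/2 .$$
By (11), the descendants of a child differ from it in these coordinates by at most $T\sum_{l>j}\ell_l<\gamma_j/4$. So the subtrees of distinct children are disjoint.

The $nm^k$ leaves are therefore distinct queries, none of them an output. This is a contradiction. ∎

**Corollary 3.** *Let $d$ be large and $d^C\le\kappa\le e^d$. Take $\tau=1$, $E=d^3$, $\Lambda=64d^3$ and $\delta=1/2$. The worst-case number of queries needed for one sample is $d^{\Theta(L)}$ under Assumption 1. Under Assumptions 1 and 2, with the worst case also taken over block sizes, it is $d^{\Theta(\min\{k,L\})}$.*

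**Proof.** Here $H\le Cd^2\le E-1$, so Theorem 1 gives the upper bounds.

For the lower bounds, use Theorem 2 with $n=1$ and $k'=\min\{k,\max(1,\lfloor cL\rfloor)\}$ fast blocks. Under Assumption 1 alone, omit the minimum with $k$. For small $c$ we have $d^{C^{k'}}\le\kappa$. Since $k'=O(\log d)$, we may take $m=\lfloor(d-1)/k'\rfloor\ge\sqrt d$. This gives at least $d^{k'/2}$ queries. ∎

## 6 Conclusion and outlook

Under Assumptions 1 and 2, a multilevel micro-macro method reduces the dependence on a fixed number of time-scale separations to a power of their logarithm, using only energy evaluations. Additional time scales carry a real cost: in the range of Corollary 3, each multiplies the worst-case complexity by a power of the dimension, until about $\log(\log\kappa/\log d)$ levels are reached.

These are complexity results. The exponents in Theorem 1 are far too large for practical use, and the potentials in Theorem 2 are constructed for the proof. Algorithm 1 controls total variation error and is not exactly invariant. It also keeps the factor $\tau$, so it removes stiffness but not metastability.

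Three questions remain open here. The first is the sharp complexity in fixed dimension, where our bounds do not match. The second is whether analytic coordinates, or force fields built from few-body terms, allow a cost polynomial in the number of time scales. The third is the optimal cost of estimating one prescribed average.

## References

1. H. Vandecasteele, G. Samaey. A micro-macro Markov chain Monte Carlo method for molecular dynamics using reaction coordinate proposals I: direct reconstruction. arXiv:2002.09324.
2. C. Schönle, M. Gabrié, T. Lelièvre, G. Stoltz. Sampling metastable systems using collective variables and Jarzynski–Crooks paths. arXiv:2405.18160.
3. C. Schönle, D. Carbone, M. Gabrié, T. Lelièvre, G. Stoltz. Efficient Monte-Carlo sampling of metastable systems using non-local collective variable updates. arXiv:2512.16812.
4. P. Plecháč, M. Rousset. Implicit mass-matrix penalization of Hamiltonian dynamics with application to exact sampling of stiff systems. arXiv:0905.4737.
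5. K. X. Au, M. Graham, A. Thiery. Manifold lifting: scaling MCMC to the vanishing noise regime. arXiv:2003.03950.
6. A. Beskos, G. Roberts, A. Thiery, N. Pillai. Asymptotic analysis of the random-walk Metropolis algorithm on ridged densities. arXiv:1510.02577.
7. D. Rudolf, B. Sprungk. Robust random walk-like Metropolis–Hastings algorithms for concentrating posteriors. arXiv:2202.12127.
8. L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
9. A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.
10. Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek. Hit-and-run for sampling and planning in non-convex spaces. AISTATS, 2017.
11. S. Vempala, A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622.
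12. W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
13. F. Guth, E. Lempereur, J. Bruna, S. Mallat. Conditionally strongly log-concave generative models. arXiv:2306.00181.
14. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. COLT, 2022.
15. C. Andrieu, G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. Ann. Statist. 37, 2009.
16. H. Vandecasteele, G. Samaey. Pseudo-marginal approximation to the free energy in a micro–macro Markov chain Monte Carlo method. J. Chem. Phys. 160, 2024.
17. J. Goodman, J. Weare. Ensemble samplers with affine invariance. Commun. Appl. Math. Comput. Sci. 5, 2010.
18. M. Rosenbluth, A. Rosenbluth. Monte Carlo calculation of the average extension of molecular chains. J. Chem. Phys. 23, 1955.
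19. M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci. 43, 1986.
20. Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
21. Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
22. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31, 2015.
23. A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 1973.
24. R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom. 13, 1995.
25. S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. Ann. Probab. 27, 1999.
26. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

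## Appendix A Proof of Lemma 1

We first replace the very small weights by ideal ones, so that the target is within a constant factor of a log-concave density everywhere. We then show that the algorithm rarely sees the difference.

Let $i_*$ be the first index with $z_i<\zeta$, or $K$ if there is none. Only the stages $i<i_*$ need analysis. For these, $z_i\ge\zeta$ and $z_{i+1}\ge z_i/2$.

**Ideal weights.** Put $S_0=\mathbb R^n$, and $S_i=\{v\in B:f_i(v)\ge\theta\}$ for $i\ge1$. The *ideal weight* is the actual weight on $S_i$ and is $G_i(v)$ elsewhere. By (5), it always lies in $[cG_i(v),CG_i(v)]$. Since $G_{i+1}\le G_i$, we can choose $C_1\ge1$ so that ideal weights at the same point satisfy $w'\le C_1w$ in the thinning step.

Let $\bar e=C\theta$ on $B$ and $\bar e=1$ elsewhere. Outside $S_i$, the actual weight, the ideal weight and $f_i$ are all at most $\bar e$. Also, $\int\bar e\varphi\le C\theta$.

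Let $\mathsf P_i(v,dw)$ be the law of the ideal weight, and define the probability measure
$$\Pi_i(dv,dw)=\tilde z_i^{-1}\,w\,\varphi(v)\,\mathsf P_i(v,dw)\,dv .$$
Then $\tilde z_0=1$ and $|\tilde z_i-z_i|\le C\theta$. The $v$-marginal $\pi_i$ of $\Pi_i$ is within a constant factor of the normalisation of the log-concave function $\Gamma_i=G_i\varphi$.

Call $\mathcal E_i$ *good* if both of the following hold:

- $\Gamma_i\ge\eta^4\sup\Gamma_i$ on $\mathcal E_i$;
- $\operatorname{Cov}(\pi_i)\preceq N^2I$ in the coordinates that make $\mathcal E_i$ the unit ball.

**Mixing of the ideal chain.** Suppose that $\mathcal E_i$ is good, and use these coordinates. Given $a$, the two proposals are inverse maps, with Jacobians $(1-1/H)^{\pm n}$. By (3), the ideal chain is reversible with respect to $\Pi_i$.

For the contracting proposal, log-concavity gives
$$\Gamma_i(v')\ge\Gamma_i(v)^{1-1/H}\Gamma_i(a)^{1/H}\ge e^{-4}\Gamma_i(v).$$
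Since $(1-1/H)^n\ge1/2$, this proposal is accepted with probability at least $c$ from every state.

Let $g(v,w)$ be bounded. Draw $(v,w)\sim\Pi_i$, let $(v',w')$ be the contracting proposal, and put
$$\mathcal D=\mathbb E\big(g(v',w')-g(v,w)\big)^2,\qquad\bar g(v)=\mathbb E[g(v',w')\,|\,v].$$
The Dirichlet form of the chain at $g$ is at least $c\mathcal D$.

The density $\alpha$ has Fisher information matrix $\pi^2nI$. Differentiating the proposal density in $v$ and applying Cauchy–Schwarz gives
$$|\nabla\bar g(v)|^2\le\pi^2nH^2\operatorname{Var}(g(v',w')\,|\,v).$$
The average of the conditional variance is at most $\mathcal D$. By (F2), $\pi_i$ has Poincaré constant at most $CnN^2$. Hence
$$\operatorname{Var}_{\Pi_i}g\le2\mathbb E(g-\bar g)^2+2\operatorname{Var}_{\pi_i}\bar g\le Cn^2H^2N^2\,\mathcal D .$$
The lazy chain therefore has spectral gap at least $M^{-C}$.

The covariance bound gives $\sup\pi_i\ge(CN\sqrt n)^{-n}$. By goodness and (2), the initial density relative to $\Pi_i$ is at most
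$$C\eta^{-4}(CNn)^n\le\eta^{-5}.$$
This bound persists at all times. After $M^C$ steps, the law of the chain is within $\eta^2$ of $\Pi_i$.

**Actual and ideal runs agree.** Since $\int_B\Gamma_i\ge c\zeta$, we have $\sup\Gamma_i\ge\zeta\eta$ by (2). Thus $G_i\varphi\ge\zeta\eta^5$ on a good ellipsoid. Both factors are at most $1$, so the ellipsoid lies in $B$ and, by (5), in $S_i$. The two chains therefore start in the same state.

Run them with the same random variables. They agree and remain in $S_i$ unless some proposal $v'\notin S_i$ has its uniform acceptance variable below
$$(1-1/H)^{\pm n}\frac{\bar e(v')\varphi(v')}{w\varphi(v)} .$$
By the density bound and the change of variables $v\mapsto v'$, this has probability at most
$$\eta^{-5}\tilde z_i^{-1}\int\bar e\varphi\le C\eta^5$$
per step of the ideal chain. The same bound applies to a disagreement in the thinning step. That requires $v\notin S_{i+1}$ and a uniform variable below $\bar e(v)/(C_1w)$.

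**The process with exact samples.** Now let every stage use independent exact samples from $\Pi_i$ and ideal weights. Each point is kept with probability $\tilde z_{i+1}/(C_1\tilde z_i)\ge1/(3C_1)$. Given their number, the kept points are independent with law $\pi_{i+1}$.

The $\rho_i$ are independent, with means $\tilde z_{i+1}/\tilde z_i$. Choose $N=M^C$ large enough. By Hoeffding's inequality, all $\rho_i$ with $i<i_*$ have relative error at most $1/(4K)$, except with probability $\theta C_1^{-K}$. On this event,
$$z_i/2\le P_i\le2z_i\qquad(i\le i_*). \tag{12}$$

We next check that the ellipsoids are good. If $v^*$ maximises $\Gamma=\Gamma_{i+1}$, then $\sqrt{\Gamma(v)\Gamma(v^*)}\le\Gamma((v+v^*)/2)$. Integrating gives
$$\pi_{i+1}\big(\Gamma<\eta^4\sup\Gamma\big)\le C2^n\eta^2 .$$
Every point of $\mathcal E_{i+1}$ has the form $\sum_l(1+t_l)v_l/N'$, where the $v_l$ are the kept points, $|t|\le1$ and $\sum_l t_l=0$. So $\mathcal E_{i+1}$ lies in their convex hull. By log-concavity, the first condition of goodness fails with probability at most $CN2^n\eta^2$.

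For the second condition, use coordinates in which $\pi_{i+1}$ is centred with identity covariance. By (F2), its fourth moment is at most $Cn^2$. By Chebyshev's inequality, a group of $Cn^2$ samples has scatter matrix at least $I$ with probability at least $1/2$. The kept points contain at least $3H$ disjoint such groups, and $S$ dominates the scatter matrix of each group. Hence $S\succeq\operatorname{Cov}(\pi_{i+1})$, except with probability $2^{-3H}\le\eta^2$. This is the second condition, because $N'\le N$.

Sum these errors over all stages, chains and steps. By (2), the actual algorithm can be coupled with the exact-sample process, through stage $i_*-1$ and with (12) holding, except with probability $\eta/2$.

**The output.** If $z_K<\zeta$, then (12) shows that the output is at most $4P_{i_*}\le8\zeta$, as required.

If $z_K\ge\zeta$, then $i_*=K$. By (12) and the monotonicity of $z_i$, the output is $P_K$. In the exact-sample process, $\mathbb EP_K=\tilde z_K$ and $P_K\le C_1^K$. Truncating $P_K$ to $[z_K/2,2z_K]$ therefore gives a variable whose mean is within $C\theta\le C\eta^{10}z_K$ of $z_K$.

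Replace this variable by $z_K/4$ or $4z_K$, with a suitable probability of at most $C\eta^{10}$, to make its mean exactly $z_K$. The result is a $\zeta$-estimate of $z_K$ within total variation distance $\eta$ of the actual output. ∎
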